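# Accelerated Convergence of Gradient-Based Quantum Hamiltonian Descent with a Fixed Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based Quantum Hamiltonian Descent (QHD) minimizes a function by evolving a wave function. Leng and Shi proved that the exact evolution converges at the rate $O(t^{-2})$ for convex objectives, and left open the convergence of their algorithm, a product formula with a fixed step size. We prove that this algorithm converges at the rate $O(k^{-2})$, with any prescribed success probability below one, for $C^\infty$ convex objectives. One sufficiently small step size serves for all iterations, and the continuous-time constant is recovered in truncated expectation. An example shows that the truncation cannot be removed. When the minimizer is unique, the rate holds in probability, in both continuous and discrete time, without the earlier restrictions on the gradient-norm term. The proofs combine a discrete Lyapunov function with the Fefferman–Phong inequality.

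## 1 Introduction

Many learning tasks reduce to the problem
$$\min_{x\in\mathbb R^d}f(x).$$
For smooth convex $f$, Nesterov's accelerated gradient method (NAG) has error $O(k^{-2})$ after $k$ steps of fixed size. Its continuous limit $\ddot X+\frac3t\dot X+\nabla f(X)=0$ has error $O(t^{-2})$ (Su et al., 2016). Quantizing this equation gives QHD (Leng et al., 2023). With $p=-i\nabla$, the gradient-based version of Leng and Shi (2025) is
$$i\partial_t\Psi=\hat H(t)\Psi,\qquad \hat H(t)=\tfrac12\big|t^{-3/2}p+\alpha t^{3/2}\nabla f\big|^2+\tfrac\beta2t^3|\nabla f|^2+(t^3+\gamma t^2)f,\tag{1}$$
started from a unit vector $\Psi_0$ at a time $T_0>0$.

Let $X_t\sim|\Psi(t)|^2$. The main theorem of Leng and Shi gives $\mathbb E f(X_t)-\min f=O(t^{-2})$ for convex $f$, when $\beta=0$ and $\gamma\ge\max(3\alpha,0)$. For $\beta>0$ they bound $\mathbb E|\nabla f(X_t)|^2$ at the same rate, provided $|\nabla f|^2$ is star-convex.

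Their Algorithm 1 replaces (1) by a product formula. Starting its clock at $T_0$, we set $t_k=T_0+kh$ and
$$\Psi_k=U_k\Psi_{k-1},\qquad U_k=e^{-ihH_{k,1}}e^{-ihH_{k,2}}e^{-ihH_{k,3}},\tag{2}$$
$$H_{k,1}=\frac{|p|^2}{2t_k^3},\quad H_{k,2}=\frac\alpha2(p\cdot\nabla f+\nabla f\cdot p),\quad H_{k,3}=\frac{\alpha^2+\beta}2t_k^3|\nabla f|^2+(t_k^3+\gamma t_k^2)f.$$
The output is a sample $\xi_k\sim|\Psi_k|^2$. They observed convergence with fixed $h$ numerically and posed its analysis as an open question. This paper carries their theorem over to (2).

### 1.1 Warm-up: simulation vs. optimization

A formal commutator estimate suggests that (2) tracks (1) only with steps $h\sim t^{-3/2}$. Reaching time $t$ would then take $t^{5/2}$ iterations, and the rate would drop to $k^{-4/5}$.

For optimization it suffices to keep the state in the region where velocity and gradient are $O(1/t)$. The effective Planck constant of (1) is $t^{-3}$, so quantum fluctuations have the smaller size $t^{-3/2}$. We construct a shrinking region that the classical counterpart of (2) never leaves. We then show that one quantum step leaks only $O(ht^{-2})$ from it, which is summable over the whole run.

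### 1.2 Overview of contributions

- We prove the $O(k^{-2})$ rate for (2), for all $k$, with a step size independent of the target accuracy (Theorem 1). This covers the settings of both convergence theorems of Leng and Shi, and allows all real $\alpha,\gamma$.
- For a unique minimizer, we obtain the rate in probability for every $\beta\ge0$, with no condition on $|\nabla f|^2$ (Theorem 5). This is also new for (1).
- We show that the untruncated bound $\mathbb Ef(\xi_k)-\min f=O(k^{-2})$ fails for arbitrarily small step sizes, even for a strongly convex function of one variable (Theorem 8).

The discrete-time results assume $f\in C^\infty$, and our step-size threshold is not explicit.

**Organization.** Section 2 discusses earlier work, and Section 3 sets up the dynamics. Section 4 contains the convergence theorems. Section 5 treats iteration counts and the step size, and Section 6 concludes. The longer proofs are in the appendices.

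## 2 Related work

**Momentum methods and their discretization.** For $\alpha=\beta=\gamma=0$, the classical counterpart of (2) is a heavy-ball method. Unlike NAG, it is conformally symplectic (França et al., 2019). Heavy-ball methods can cycle (Lessard et al., 2016; Goujaud et al., 2023), and Theorem 8 builds on this idea. Orvieto (2023) proved an $O(k^{-2})$ heavy-ball rate for convex quadratics, and the preprint arXiv:2612.10227 studies acceleration beyond quadratics through Verlet energies. Such modified energies come from backward error analysis (Hairer et al., 2006). We use one too, and claim no novelty for the classical heavy-ball case of Lemma 3.

**Quantum algorithms for convex optimization.** Leng et al. (2025) and Chakrabarti et al. (2025) extended the continuous-time analysis of QHD to nonsmooth objectives, and Herman et al. (2026) extended it to manifolds. The discrete-time rates of Leng et al. (2025) are numerical. Chakrabarti et al. simulate the dynamics accurately and need $\widetilde O(\varepsilon^{-2})$ queries for accuracy $\varepsilon$ on Lipschitz convex functions, with explicit dependence on the dimension. They ask whether smoothness can be exploited. We know of no earlier proof of an accelerated rate for fixed-step QHD on general smooth convex objectives.

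**Semiclassical splitting.** On bounded time intervals, splitting methods approximate observables with steps independent of the Planck constant (Golse et al., 2019; Lasser and Lubich, 2020). Like Lasser and Lubich, we apply Egorov's argument to the factors. Bal (2026) obtains time-uniform convergence of splitting through scattering theory. Almost monotone observables are a standard tool of that theory (Dereziński and Gérard, 1997).

## 3 Gradient-based Hamiltonian dynamics

Throughout, $f$ is convex and has a minimizer. We translate so that $f(0)=\min f=0$. Let $\alpha,\gamma\in\mathbb R$, $\beta\ge0$, $\omega=\gamma-3\alpha$ and $T_0>\max(0,-\omega)$. Write
$$g=\nabla f,\quad S=\nabla^2f,\quad G=|g|^2,\quad D=x\cdot g-f\ge0,\quad W=f+\tfrac\beta2G,$$
$$V_t=(t^2+\omega t)f+\tfrac\beta2t^2G.$$
For $t\ge T_0$, $V_t$ is nonnegative and nondecreasing in $t$. Substituting $\Psi=e^{-i\alpha t^3f}\Phi$ turns (1) into
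$$i\partial_t\Phi=\Big(\frac{|p|^2}{2t^3}+tV_t\Big)\Phi,\tag{3}$$
and we understand solutions of (1) in this sense.

### 3.1 The classical map of one iteration

The discrete-time results use the following assumption.

**(A)** $f\in C^\infty$, and the flow $\phi_s$ of $\dot x=\alpha g(x)$ exists for all $s\ge0$.

The second condition serves to define (2), since $e^{-ihH_{k,2}}$ is the isometry that transports wave functions along $\phi_h$. It is automatic if $\alpha\le0$ or if $g$ is Lipschitz.

Let $u$ be the momentum divided by $t^3$, and put $v=u+\alpha g$ and $b=\alpha^2+\beta$. Compose the Hamiltonian flows of the three factors in (2), and then update the normalization of $u$. This gives the map $\mathcal T_t(x,u)=(x',u')$:
$$u^+=(\mathrm d\phi_h(x))^{-\top}\big(u-h(1+\tfrac\gamma t)g-hbSg\big),\qquad x'=\phi_h(x)+hu^+,\qquad u'=\theta u^+,\tag{4}$$
where $\theta=t^3/(t+h)^3$.

### 3.2 Weyl quantization

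For $t\ge1$, let $\mathrm{Op}_t$ be Weyl quantization with $u\mapsto t^{-3}p$. Let $\mathcal S$ be the class of families $F(x,u)$ supported in a fixed compact set and satisfying $|\partial^aF|\le C_at^{|a|}$. Since $\hbar=t^{-3}$, these lie in the standard class $S_{1/3}$. We use two known facts.

**Symbolic calculus** (Zworski, 2012, Chapter 4). For $F\in\mathcal S$, the operators $\mathrm{Op}_t(F)$ are uniformly bounded. Suppose $q$ and all its derivatives are $O(1+|u|^2)$. Then the Moyal expansion of $\mathrm{Op}_t(q)\mathrm{Op}_t(F)$ has $j$-th term $O(t^{-2j})$, and remainder $O(t^{-N})$ after $N$ terms, in operator norm. In particular, the product is $O(t^{-\infty})$ if the supports are disjoint. The even terms cancel in a commutator, so
$$it^3[\mathrm{Op}_t(q),\mathrm{Op}_t(F)]=\mathrm{Op}_t(\partial_uq\cdot\partial_xF-\partial_xq\cdot\partial_uF)+O(t^{-3}).\tag{5}$$

**The Fefferman–Phong inequality in Bony's form** (Bony, 1999; Lerner and Morimoto, 2007). There are $C_d,N_d$ such that the Weyl quantization with $\hbar=1$ of any smooth $F\ge0$ is at least $-C_d\max_{4\le|a|\le N_d}\|\partial^aF\|_\infty$ on Schwartz functions. Rescaling both variables by $t^{-3/2}$ gives
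$$F\ge0,\quad|\partial^aF|\le C_at^{|a|}\ \text{ for }|a|\ge4\qquad\Longrightarrow\qquad\mathrm{Op}_t(F)\ge-Ct^{-2}.\tag{6}$$

## 4 Convergence analysis

### 4.1 Case 1: convergence with the continuous-time constant

The two settings of Leng and Shi are combined in the condition

**(⋆)** either $\beta=0$, or $x\cdot\nabla G\ge G$ on $\mathbb R^d$.

Their Lyapunov function is
$$\mathcal E(t)=\tfrac12\|(t^{-2}p+2x)\Phi(t)\|^2+\mathbb E\,V_t(X_t).$$
Put $M_0=\max\{1,T_0/(T_0+\omega)\}\,\mathcal E(T_0)$. In their parameter range, $M_0=\mathcal E(T_0)$.

**Theorem 1.** *Assume (⋆) and $M_0<\infty$.*

*(a) If $f\in C^1$ ($C^2$ when $\beta>0$), then $\mathbb E\,V_t(X_t)\le M_0$ for all $t\ge T_0$.*

*(b) Assume (A). For all $\Lambda,\delta>0$ there is $h_0>0$ such that, for every $0<h\le h_0$,*
$$\sup_{k\ge0}\ \mathbb E\min\Big\{(t_k^2+\omega t_k)f(\xi_k)+\tfrac\beta2t_k^2|\nabla f(\xi_k)|^2,\ \Lambda\Big\}\le M_0+\delta.$$

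**Remark.** Part (a) is the bound of Leng and Shi, with the conditions on $\alpha,\gamma,T_0$ relaxed. The main result is part (b), in which $h_0$ does not depend on the number of iterations. It may depend on $f,\Psi_0,\Lambda,\delta$ and the parameters.

The proof uses three lemmas. The first concerns the continuous dynamics and bounded time intervals.

**Lemma 2.** *Let $f$ be as in Theorem 1(a). For each initial state, (3) has a unique norm-preserving distributional solution in $C([T_0,\infty);L^2)$, and the solution map is a linear isometry. If $\Phi(T_0)\in C_c^\infty$, the following hold.*

1. *Under (⋆), $\mathcal E(t)\le M_0$ and $\sup_t\mathbb E|X_t|^2<\infty$.*
2. *Under (A), $\max_{t_k\le T}\|\Psi_k-\Psi(t_k)\|\to0$ as $h\to0$, for every $T$.*
3. *If $f\in C^\infty$ has a unique minimizer, then along some sequence $T\to\infty$ we have $\|T^{-3}p\,\Phi(T)\|\to0$ and $X_T\to0$ in probability.*

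The second lemma corrects the classical Lyapunov function
$$E_t(x,u)=\tfrac12|tv+2x|^2+V_t(x)$$
so that it decreases under (4). Call a pair $R,\lambda\ge1$ *admissible* if either (⋆) holds and $R\ge3\lambda$, or the minimizer is unique.

**Lemma 3.** *Assume (A), and let $(R,\lambda)$ be admissible. Put $\sigma=\lambda/t$ and $\eta=h\lambda+\sigma^{1/3}$. There is a smooth function $L_t(x,u)$, depending on $h$ and $\lambda$, with the following properties whenever $\eta\le c_0$.*

1. *For $|x|\le2R$, we have $|L_t-E_t/\lambda^2|\le C\eta(1+E_t/\lambda^2)$.*
2. *Wherever $|x|\le2R$ and $L_t\le2$,*
$$L_{t+h}(x',u')\le L_t(x,u),\qquad |x'|\le\max(|x|,R),$$
$$|u|+|g|\le C\sigma,\qquad|\partial_{x,u}^aL_t|+|\partial_{x,u}^a\partial_tL_t|\le C_a\sigma^{-|a|}.$$

*The positive constants $c_0,C,C_a$ depend on $f,\alpha,\beta,\gamma,R$, but not on $h,t,\lambda$.*

The third lemma transfers this monotonicity to the quantum algorithm.

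**Lemma 4.** *Assume (A) and $\Psi_0\in C_c^\infty$. For $R\ge1$ and $\delta>0$ there is $c_1>0$ with the following property. If $(R,\lambda)$ is admissible and $T\ge\max(T_0,\lambda/c_1)$, then*
$$\limsup_{h\to0}\sup_{t_k\ge T}\mathbb E\min\Big\{\frac{V_{t_k}(\xi_k)}{\lambda^2},1\Big\}\le\mathbb E\min\Big\{\frac{V_T(X_T)}{\lambda^2},1\Big\}+\frac{\mathcal K}{\lambda^2}+\mathbb P(|X_T|>R)+\delta,$$
*where $\mathcal K=\min\big\{\frac12\|(T^{-2}p+2x)\Phi(T)\|^2,\ \|T^{-2}p\,\Phi(T)\|^2+16R^2\big\}$.*

The lemmas are proved in Appendix A.

*Proof of Theorem 1.* By cutting off and mollifying, we can approximate $\Phi(T_0)$ in $L^2$ by unit vectors in $C_c^\infty$ whose values of $\mathcal E(T_0)$ also converge. Both evolutions are isometries. The observable in (a) is nonnegative, and the one in (b) is bounded by $\Lambda$. We may therefore assume $\Phi(T_0)\in C_c^\infty$, and (a) follows from Lemma 2(1).

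For (b), we may take $\Lambda=\lambda^2\ge1$. By Lemma 2(1), choose $R\ge3\lambda$ with $\Lambda\,\mathbb P(|X_t|>R)\le\delta/4$ for all $t$. Apply Lemma 4 with tolerance $\delta/(4\Lambda)$, and fix a time $T$ that it allows. For small $h$ and all $t_k\ge T$, the truncated expectation is at most $\mathcal E(T)+\delta\le M_0+\delta$. For $t_k\le T$, use (a) and Lemma 2(2). ∎

### 4.2 Case 2: convergence without a condition on the gradient norm

**Theorem 5.** *Assume (A) and that the minimizer is unique. Let $\beta\ge0$ be arbitrary, and let $\Psi_0$ be any unit vector in $L^2$. For every $\delta>0$ there are $C,h_0>0$ such that*
$$\mathbb P\big(f(\xi_k)+|\nabla f(\xi_k)|^2>Ct_k^{-2}\big)\le\delta\qquad(0<h\le h_0,\ k\ge0).$$
*The same bound holds with $(X_t,t)$ in place of $(\xi_k,t_k)$, for all $t\ge T_0$.*

The reason is that a substitute for (⋆) always holds near the minimizer. We use the inequality of Glaeser (1963): if $Q\ge0$ has gradient and Hessian bounded by $K$ on the unit ball about $y$, then $|\nabla Q(y)|^2\le2KQ(y)$. It follows by evaluating $Q$ at $y-\nabla Q(y)/K$.

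**Lemma 6.** *If $f\in C^\infty$, then $x\cdot\nabla W-W\ge(1-C\beta|x|)D$ for $|x|\le1$.*

*Proof.* By convexity, $Q(y)=f(y)-f(x+y)+x\cdot g(x+y)\ge0$. Its $C^2$ norm on the unit ball is $O(|x|)$. Also $Q(0)=D$ and $\nabla Q(0)=Sx-g$. Hence $|Sx-g|^2\le C|x|D$. The claim follows from the identity
$$x\cdot\nabla W-W=D+\tfrac\beta2\big(|Sx|^2-|Sx-g|^2\big).\qquad∎$$

*Proof of Theorem 5.* By density we may assume $\Psi_0\in C_c^\infty$. Apply Lemma 4 with $R=1$, tolerance $\delta/2$ and $\lambda=c_1T$. Along the sequence in Lemma 2(3), the first three terms on the right tend to zero. So for one such $T$ and all small $h$,
$$\mathbb P\big(V_{t_k}(\xi_k)\ge\lambda^2\big)\le\delta\qquad(t_k\ge T).$$
If $V_t<\lambda^2$, then $f\le Ct^{-2}$. Sublevel sets of $f$ are compact, and $G\le Cf$ on each of them. This proves the bound for $t_k\ge T$.

The laws of $X_t$ for $t\le T$ form a tight family, so Lemma 2(2) covers $t_k\le T$ after enlarging $C$. Letting $h\to0$ with $t_k=t$ gives the statement for $X_t$. ∎

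## 5 Step size and complexity analysis

**Corollary 7.** *Under the assumptions of Theorem 1(b), for every $\delta\in(0,1)$ there is $h_0>0$ such that*
$$\mathbb P\Big(f(\xi_k)\le\frac{M_0+1}{\delta h^2k^2}\Big)\ge1-\delta\qquad(0<h\le h_0,\ k\ge1).$$
*Thus, for fixed $f,\Psi_0,\delta$, accuracy $\varepsilon$ takes $O(\varepsilon^{-1/2})$ iterations.*

*Proof.* Use Theorem 1(b) with $\Lambda=(M_0+1)/\delta$ and additive error $1$. Then apply Markov's inequality and $t_k(t_k+\omega)\ge h^2k^2$. ∎

This counts applications of the operators $U_k$ on $L^2(\mathbb R^d)$. We do not analyze spatial discretization. The exponent matches that of NAG, and no speedup over NAG is claimed.

**On the choice of step size.** The next theorem shows that $h_0$ must depend on the failure probability, and that one cannot take $\Lambda=\infty$ in Theorem 1(b).

**Theorem 8.** *Let $d=1$, $T_0=1$ and $\alpha=\beta=\gamma=0$. There are $f\in C^\infty$ and step sizes $h_n\to0$ such that:*

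1. *$f(0)=f'(0)=0$, $\frac12\le f''\le\frac32$, and all higher derivatives are bounded;*
2. *for all but countably many $c\in\mathbb R$, the initial state $\pi^{-1/4}e^{-(x-c)^2/2}$ gives $\liminf_k\mathbb P(f(\xi_k)\ge1)>0$ for every $h=h_n$.*

The proof is in Appendix B.

## 6 Conclusion and Future Work

For smooth convex objectives, the fixed-step algorithm retains the accelerated rate of gradient-based QHD for all time, outside an event of arbitrarily small probability. In general that event cannot be eliminated. It remains open to bound $h_0$ explicitly in terms of the dimension and the derivatives of $f$, and to decide whether a Lipschitz gradient alone suffices.

## Appendix A. Technical details of convergence analysis

### A.1 Proof of Lemma 2

**Regularization.** Let $w$ be $f$ or, if $\beta>0$, $G$. Outside the ball of radius $n$, replace $w$ by $\frac{|x|}nw(nx/|x|)$. The result is Lipschitz, and it satisfies $x\cdot\nabla w\ge w$ almost everywhere if the original did. Mollifying at a small enough scale gives $w_n\ge0$ with bounded derivatives of every positive order. Moreover $w_n\to w$ in $C^1_{\rm loc}$, and under (⋆) we have $x\cdot\nabla w_n-w_n\ge-1/n$.

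Put $P_n=(1+\omega/t)f_n+\frac\beta2G_n$ and $\hat v=t^{-3}p$. Schrödinger propagators preserve Schwartz functions when the potential is smooth with bounded spatial derivatives of all orders at least two (Fujiwara, 1979). After a change of time, this applies to $t^3(\frac12|\hat v|^2+P_n)$. Let $\Phi_n$ be the corresponding solution with data $\Phi(T_0)\in C_c^\infty$, and let $\langle\cdot\rangle$ denote expectation in $\Phi_n$.

Set $e_n=\langle\frac12|\hat v|^2+P_n\rangle$ and $m_z=\operatorname{Re}\langle z\Phi_n,\hat v\Phi_n\rangle$, where $z(x)$ is either $x$ or a smooth compactly supported vector field. Computing commutators gives
$$\dot e_n=-\tfrac3t\langle|\hat v|^2\rangle-\tfrac\omega{t^2}\langle f_n\rangle,\qquad\tfrac{d}{dt}\langle|x|^2\rangle=2m_x,$$
$$\dot m_z=-\tfrac3tm_z+\operatorname{Re}\sum_{i,j}\langle\hat v_i\,(\partial_iz_j)\,\hat v_j\rangle-\tfrac1{4t^6}\sum_j\langle\partial_j^2\operatorname{div}z\rangle-\langle z\cdot\nabla P_n\rangle.\tag{7}$$
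Since $1+\omega/t\ge c>0$, Grönwall's inequality bounds $\sup_te_n$ and $\int_{T_0}^\infty\langle|\hat v|^2\rangle\,dt/t$ uniformly in $n$. In particular, $\|p\Phi_n\|$ and $\|x\Phi_n\|$ are bounded on bounded time intervals.

**Existence and uniqueness.** Let $\chi$ be a smooth cutoff equal to $1$ near $0$, and set $\Theta=\chi(x/r)\Phi_n$. On $[T_0,T]$ we have $\|\Theta-\Phi_n\|=O(1/r)$. Also, $\Theta$ solves both (3) and the $m$-th regularized equation up to an $L^2$ residual $O(1/r)+o(1)$, as $m,n\to\infty$ with $r$ fixed.

By Duhamel's formula, $\Phi_n$ is Cauchy in $C([T_0,T];L^2)$. Its limit $\Phi$ solves (3). Pairing any other solution $\Phi'$ with $\Theta$ shows that $\langle\Phi',\Phi\rangle$ is constant. Both facts extend to all initial data by density, and the second gives uniqueness among norm-preserving solutions.

**Part 1.** The regularized Lyapunov function is $\mathcal E_n=t^2e_n+2tm_x+2\langle|x|^2\rangle$. The identities above give
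$$\dot{\mathcal E}_n=2t\langle P_n-x\cdot\nabla P_n\rangle-\omega\langle f_n\rangle\le\frac{\max(-\omega,0)}{t^2+\omega t}\,\mathcal E_n+O(t/n).$$
Integration and lower semicontinuity yield $\mathcal E(t)\le M_0$. Furthermore,
$$\tfrac d{dt}\|x\Phi_n\|^2\le\tfrac2t\|x\Phi_n\|\big(\sqrt{2\mathcal E_n}-2\|x\Phi_n\|\big),$$
so $\mathbb E|X_t|^2\le\max(\mathbb E|X_{T_0}|^2,M_0/2)$.

**Part 2.** Fix $r,n$ and put $\Xi(t)=e^{-i\alpha t^3f}\Theta(t)$. The two factors of $U_k$ that act first depend smoothly on $h$ and keep $\Xi$ in a bounded subset of $C_c^\infty$. Therefore
$$U_k\Xi(t_{k-1})=\big(1-ih\hat H(t_{k-1})\big)\Xi(t_{k-1})+O(h^2)$$
in $L^2$. This differs from $\Xi(t_k)$ by $h$ times the residual, plus $O(h^2)$. The $U_k$ are isometries, so these errors at most add. Let $h\to0$, then $n\to\infty$, then $r\to\infty$.

**Part 3.** Take $z=\zeta g$ in (7), with $0\le\zeta\in C_c^\infty$. Divide by $t$ and integrate. Since $m_z$ is bounded, $\int_{T_0}^T\langle z\cdot\nabla P_n\rangle\,dt/t$ is bounded uniformly in $n$ and $T$. As $n\to\infty$,
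$$z\cdot\nabla P_n\to\zeta\big((1+\omega/t)G+\beta\,g\cdot Sg\big)\ge c\,\zeta G$$
uniformly. With Fatou's lemma, we obtain
$$\int_{T_0}^\infty\big(\|\hat v\Phi\|^2+\mathbb E(\zeta G)(X_t)\big)\frac{dt}t<\infty.$$
For each $j$, take $\zeta=1$ on the ball of radius $j$, and choose $T_j\ge j$ at which the expression in parentheses is below $1/j$. The laws of $X_t$ are tight, because $\mathbb Ef(X_t)$ is bounded and $f$ is coercive. Since $G>0$ away from $0$, it follows that $X_{T_j}\to0$ in probability. ∎

### A.2 Proof of Lemma 3

Implicit constants depend only on $f,\alpha,\beta,\gamma,R$. Take $c_0<1$ so small that $t\ge2|\omega|$. Until Step 5 we work at a point of
$$\Omega=\{|x|\le2R,\ E_t\le3\lambda^2\}.$$
Glaeser's inequality gives $G\lesssim f$, so on $\Omega$
$$f\lesssim\sigma^2,\qquad|u|+|g|+D+1/t\lesssim\sigma.\tag{8}$$

**Step 1: the dissipation.** We have $\nabla D=Sx$ and $Y:=\nabla^2D=S+f'''[x]$, where square brackets denote contraction. Define
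$$\rho^2=D+S[u,u]+|Y[u,u]|+\sigma^{7/3}.$$
We claim that
$$|g|+|Sx|\lesssim\sqrt D,\quad|Su|+|Yu|\lesssim\rho,\quad|f'''[u,u]|\lesssim\sigma\rho,\quad Y[u,u]\ge-C\sigma^{7/3}.\tag{9}$$

Convexity gives $D\ge g\cdot y-f(y)$ for all $y$. Taking $y=g/K$ with $K$ large gives $G\lesssim D$. Glaeser's inequality, applied to $D$ and to $x\mapsto S(x)[u,u]$, gives the bounds on $Sx$ and $f'''[u,u]$.

Next, expand $D(x+se)+D(x-se)\ge0$ with $|e|=1$ and $s=\sigma^{1/3}$. This shows that $Y+C\sigma^{1/3}I\ge0$. Finally, $|Pu|^2\lesssim P[u,u]$ for every bounded matrix $P\ge0$. Applying this to $S$ and to $Y+C\sigma^{1/3}I$ completes (9).

We will also use $\sigma^3+\sigma^2\rho\lesssim\eta\rho^2$ and $\sigma^2\le\rho\lesssim1$.

**Step 2: the undamped step.** In Steps 2 and 3, omit $\gamma/t$ and $\theta$ from (4). Write the image as $(x+r,u^+)$, and mark values there by $+$.

If $f$ were equal to its quadratic Taylor polynomial at $x$, the result would be
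$$u_0=e^{-\alpha hS}\big(u-h(I+bS)g\big),\qquad r_0=\alpha\int_0^he^{\alpha sS}g\,ds+hu_0.$$
Let $\ell$ stand for any vector $S(A_1(S)u+A_2(S)g)$, with $A_1,A_2$ entire and locally bounded uniformly in $h$. By (9), $|\ell|\lesssim\min(\rho,\sigma)$ and $u\cdot\ell=O(\rho^2)$. Expanding the exponentials gives
$$r_0=hv-h^2g+h^2\ell,\qquad u_0=u-hg+h\ell=u-hg-hS(\alpha u+bg)+h^2S\,O(\rho).\tag{10}$$

Call a vector $q$ *negligible* if
$$|q|\lesssim\sigma\rho,\qquad|x\cdot q|\lesssim\rho^2,\qquad|u\cdot q|\lesssim\sigma\rho^2.$$
By (8) and (9), the following vectors are negligible:

- any vector of size $O(|g|\rho)$;
- $f'''[a,u]$ with $|a|\lesssim|g|$, because $f'''[x]=Y-S$;
- $e^{sS}q$ with $q$ negligible and $s$ bounded, because $e^{sS}-I$ is $S$ times a bounded matrix.

Now $y(s)=\phi_s(x)-x$ is $O(h|g|)$ for $s\le h$, and it differs from its quadratic model by $O(h^3|g|^2)$. The transported momentum $w(s)$ satisfies $w=u+O(h\rho)$ and
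$$\dot w=-\alpha Sw-\alpha f'''[y,w]+O(|y|^2).$$
Duhamel's formula and the list above give
$$u^+=u_0+h^2q_1,\qquad r=r_0+h^2q_2,\qquad q_1,q_2\text{ negligible}.\tag{11}$$

**Step 3: the modified energy.** Define the entire function
$$B(s)=\frac{e^{2\alpha hs}-1}{2hs}-\frac h2(1+bs)=\alpha-\frac h2+hsB_1(s),$$
where $B_1$ is locally bounded uniformly in $h$. Set
$$I_1=\tfrac12|u|^2+f+\tfrac b2G+u\cdot B(S)g,\qquad I_2=\tfrac12S[u,u]+\tfrac12g\cdot(I+bS)g+Su\cdot B(S)g.$$

Both quantities are conserved by the quadratic model. To see this, consider an eigendirection of $S$ with eigenvalue $s>0$, and use the coordinates $z=(g/s,u)$. The model acts by a $2\times2$ matrix $M$ of determinant one, so it conserves $\det(Mz,z)$. Multiplying this form by $e^{\alpha hs}/(2h)$ gives
$$\tfrac12u^2+B(s)ug+\frac{1+bs}{2s}g^2.$$
Summing over directions gives $I_1$ up to a constant. Summing with weights $s$ gives $I_2$. The case of singular $S$ follows by continuity.

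We now compare the true step with the model values $f_0=f+g\cdot r_0+\frac12S[r_0,r_0]$ and $g_0=g+Sr_0$. Put $\tau=f'''[u,u,u]$. We have $r=h(u+a)$ with $|a|\lesssim\min(\rho,\sigma)$. Taylor's formula, (9) and (11) give
$$f^+-f_0=\tfrac{h^3}6\tau+O(h^2\sigma\rho^2),\qquad|u^+|^2-|u_0|^2=O(h^2\sigma\rho^2),$$
$$g^+-g_0=O(h^2\sigma\rho),\qquad u^+\cdot g^+-u_0\cdot g_0=\tfrac{h^2}2\tau+O(h^2\sigma\rho^2),$$
$$S^+-S=O(h\sigma),\qquad S^+u^+-Su_0=O(h\sigma\rho),$$
$$S^+[u^+,u^+]-S[u_0,u_0]=h\tau+O(h\sigma\rho^2).$$
Since $g_0$ and $Su_0$ are $O(\rho)$, it follows that
$$I_1^+-I_1=h^2\big(\tfrac\alpha2-\tfrac h{12}\big)\tau+O(h^2\sigma\rho^2),\qquad I_2^+-I_2=\tfrac h2\tau+O(h\sigma\rho^2).$$
The terms in $\tau$ cancel for $H_h=I_1+(h^2/6-\alpha h)I_2$. Thus
$$H_h^+-H_h=O(h^2\sigma\rho^2).\tag{12}$$

**Step 4: the full step.** The map (4) consists of the kick $u\mapsto u-h\gamma g/t$, the undamped step, and multiplication of $u$ by $\theta=1-3h/t+O(h^2/t^2)$. The kick preserves (8) and increases $\rho$ by at most a constant factor, so Steps 2 and 3 apply after it.

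Write $\Delta$ for the increment over the full step, and $\approx$ for equality up to $O(\eta\rho^2)$. Note that $x\cdot g/t=(f+D)/t\approx0$. From (10) and (11),
$$\Delta x=hv-h^2g+h^2\ell+O(h^2\sigma\rho),\qquad \Delta g=h\ell+O(h\sigma\rho),$$
$$u^+=u-hg+h\ell+O(h\sigma\rho),\qquad x\cdot(u^+-u)/h\approx-x\cdot g-Sx\cdot(\alpha u+bg).$$

With $J=(g+Sx)\cdot u$, we obtain the following relations.
$$\begin{aligned}
&\text{(a)}&H_h&\approx\tfrac12|v|^2+W-\tfrac h2g\cdot u,\\
&\text{(b)}&\tfrac th\Delta H_h&\approx-3|v|^2-\omega g\cdot v+\tfrac{15}2h\,g\cdot u,\\
&\text{(c)}&\tfrac1h\Delta f&\approx g\cdot v,\qquad\tfrac1h\Delta D\approx Sx\cdot v,\qquad\tfrac1{ht}\Delta|x|^2\approx\tfrac2tx\cdot v,\\
&\text{(d)}&\tfrac1h\Delta(x\cdot v)&\approx|v|^2-x\cdot\nabla W-\tfrac3tx\cdot v-2h\,g\cdot u,\\
&\text{(e)}&\tfrac1h\Delta J&\approx(S+Y)[u,u]+O(\rho\sqrt D).
\end{aligned}$$

Relation (a) follows from the definition of $H_h$. Relation (c) follows from Taylor's formula and (9).

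For (b), the kick contributes $-\gamma g\cdot v+O(h\rho^2)$. By (12), the undamped step contributes $O(h\lambda\rho^2)$. The multiplication by $\theta$ contributes $-3u^+\cdot\partial_uH_h(x',u^+)+O(h\sigma^3)$, where
$$u^+\cdot\partial_uH_h(x',u^+)\approx|u^+|^2+(\alpha-\tfrac h2)u^+\cdot g(x')\approx u\cdot v-\tfrac52h\,g\cdot u.$$
Now use $\gamma g\cdot v+3u\cdot v=3|v|^2+\omega g\cdot v$.

For (d), write $\Delta(x\cdot u)=\Delta x\cdot u'+x\cdot(u^+-u)+(\theta-1)x\cdot u^+$. After division by $h$, the first term is $\approx u\cdot v-2h\,g\cdot u$ and the last is $\approx-\frac3tx\cdot v$. The middle term was computed above. Then use $x\cdot v=x\cdot u+\alpha(f+D)$ and (c).

For (e), note that $J=\nabla(f+D)\cdot u$, $\Delta u=O(h\rho)$ and $\Delta x=h(u+\alpha g)+O(h^2\rho)$. Taylor's formula and (9) give the claim.

For a constant $\kappa\in(0,1]$, define
$$\widetilde E_t=t^2H_h+(\omega-\tfrac52h)tf+2t\,x\cdot v+2|x|^2-\kappa tJ.$$
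The change of the explicit factors of $t$ contributes $\approx2H_h+\frac2tx\cdot v$ to $\Delta\widetilde E/(ht)$, since $f/t\approx J/t\approx0$. Add the contributions of (a)–(e). The terms in $|v|^2$, $\omega g\cdot v$ and $x\cdot v/t$ cancel. The coefficient of $h\,g\cdot u$ is $-1+\frac{15}2-\frac52-4=0$. What remains is
$$\frac{\Delta\widetilde E}{ht}\le-2(x\cdot\nabla W-W)-\kappa(S+Y)[u,u]+C\kappa\rho\sqrt D+C\eta\rho^2.$$

We have $2(x\cdot\nabla W-W)\ge D$. Under (⋆) this is immediate. If the minimizer is unique, then $f\lesssim\sigma^2$ forces $|x|$ to be small once $c_0$ is small, and Lemma 6 applies.

By (9), $(S+Y)[u,u]\ge\rho^2-D-C\sigma^{7/3}$. Also $C\rho\sqrt D\le\frac12\rho^2+C'D$. Choose $\kappa=1/(1+C')$, and then $c_0$ with $Cc_0\le\kappa/2$. This yields
$$\Delta\widetilde E\le Cht\sigma^{7/3}=C\lambda^2\,\frac ht\,\sigma^{1/3}.$$
The quantity $\sigma^{1/3}$ decreases by at least $c\,h\sigma^{1/3}/t$ in one step. So for a large constant $C_1$, the function
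$$L_t=\widetilde E_t/\lambda^2+C_1\sigma^{1/3}$$
does not increase in a step that starts in $\Omega$.

**Step 5: the remaining assertions.** For $|x|\le2R$ and arbitrary $u$, put $A=E_t+\lambda^2$. Then $t^2(f+G+|u|^2)\lesssim A$ and $D\lesssim\sqrt A/t$. Hence $t|J|\lesssim t\sqrt D|u|\lesssim t^{-1/2}A$, and
$$|\widetilde E_t-E_t|\lesssim(h+t^{-1/2})A.$$
This proves part 1. For small $c_0$, it also shows that the set in part 2 lies in $\Omega$.

The function $H_h-f$ is a quadratic form in $(u,g)$ whose coefficients have uniformly bounded derivatives. So on $\Omega$, $H_h=O(\sigma^2)$, its first derivatives are $O(\sigma)$, and its higher derivatives are $O(1)$. The other terms of $\widetilde E_t$ have at most one factor of $t$. The derivative bounds follow from $t^2/\lambda^2=\sigma^{-2}$ and $t/\lambda^2\le\sigma^{-1}$.

Finally, we bound $|x'|$. If the minimizer is unique, then $|x'|\le1$ for small $c_0$. Otherwise $R\ge3\lambda$, and $|x|\le2\lambda$ implies $|x'|\le R$. If $|x|\ge2\lambda$, then $|tv+2x|\le\sqrt6\lambda$ gives $t\,x\cdot v\le-3\lambda^2$. Therefore $\Delta|x|^2=\frac ht(2t\,x\cdot v+O(h\lambda))<0$. ∎

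### A.3 Proof of Lemma 4

We may assume $\delta<1$, and it suffices to prove the bound with $4\delta$ in place of $\delta$. Constants may depend on $R$ and $\delta$, but not on $h,t,\lambda$. By taking $c_1$ and then $h$ small, we can make $\eta$ as small as needed for all $t\ge T$.

**The observable.** Mollify $(1-s)_+$ to get a smooth, nonincreasing, 1-Lipschitz function $\psi$ with
$$(1-s)_+\le\psi(s)\le(1-s)_++\delta,\qquad\psi=0\text{ on }[\tfrac32,\infty).$$
Let $\chi$ be a smooth, radial, nonincreasing cutoff, equal to $1$ on $|x|\le R$ and supported in $|x|<2R$. Set
$$F_t=\chi(x)\psi(L_t),\qquad\bar F_t=\chi(x)\psi(V_t/\lambda^2).$$
By Lemma 3, the derivatives of order $m$ of $F_t$ and $\partial_tF_t$ are $O(\sigma^{-m})$. Since $\sigma^{-1}\le t$, we have $F_t\in\mathcal S$. The function $\bar F_t$ obeys the same derivative bounds, because $|g|\lesssim\sigma$ on its support.

For small $\eta$, Lemma 3(1) gives
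$$\bar F_t-Q/\lambda^2-\delta\le F_t\le\bar F_t+\delta,\tag{13}$$
where $Q$ is either $\frac12|tv+2x|^2$ or $t^2|v|^2+16R^2$.

Choose a real cutoff $\zeta(x)$, equal to $1$ on $|x|\le3R$ and supported in $|x|<4R$. Put $\mathcal A_t(F)=\zeta\,\mathrm{Op}_t(F)\,\zeta$. For small $h$ and $\sigma$, every symbol to which we apply $\mathcal A_t$ is supported in $\{|x|\le\frac52R,\ |u|\le1\}$. Thus $\mathcal A_t(F)=\mathrm{Op}_t(F)+O(t^{-\infty})$.

**One iteration.** Let $t=t_k\ge T$. In the factors of $U_k$ and in (4), replace $f$ by a smooth compactly supported function that agrees with it on $|x|\le5R$. For small $h$, this changes neither $\zeta e^{-ihH_{k,i}}$ nor $\mathcal T_t$ on $|x|\le3R$.

Each factor is now $U(h)$, where $U(s)=e^{-ist^3\mathrm{Op}_t(q)}$ and (5) applies to $q$. Let $K_s$ be the Hamiltonian flow of $q$. By (5), the $s$-derivative of
$$U(s)^*\mathcal A_t(F\circ K_{h-s})U(s)$$
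is $O(t^{-3})$. Here the terms containing $[\mathrm{Op}_t(q),\zeta]$ are $O(t^{-\infty})$, because the supports are disjoint. Therefore
$$U(h)^*\mathcal A_t(F)U(h)=\mathcal A_t(F\circ K_h)+O(ht^{-3}).\tag{14}$$

We also have the exact identity $\mathrm{Op}_{t+h}(F)=\mathrm{Op}_t(F(x,\theta u))$. Applying (14) three times gives
$$U_k^*\mathcal A_{t+h}(F_{t+h})U_k-\mathcal A_t(F_t)=h\mathcal A_t(Z)+O(ht^{-3}),\qquad Z=\frac{F_{t+h}\circ\mathcal T_t-F_t}h.$$
The symbol $Z$ is nonnegative. This is clear where $F_t=0$, and it follows from Lemma 3(2) where $F_t>0$.

We check that $Z\in\mathcal S$ uniformly in $h$. Let $\mathcal T^s$ be the map (4) with step $s$, and keep the parameter $h$ in $F$ fixed. Then
$$Z=\frac1h\int_0^h\Big[(\partial_tF_{t+s})\circ\mathcal T^s+\big((\nabla F_{t+s})\circ\mathcal T^s\big)\cdot\partial_s\mathcal T^s\Big]ds.$$
On a fixed compact set, $\partial_s\mathcal T^s$ is $O(|u|+|g|)$ and has bounded derivatives. On the support of the integrand, the image point satisfies $|u|+|g|\lesssim\sigma$. So does the point itself, since it moves by $O(h(|u|+|g|))$. Leibniz's rule now gives $|\partial^aZ|\lesssim\sigma^{-|a|}\le t^{|a|}$.

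By (6), we conclude that
$$U_k^*\mathcal A_{t_{k+1}}(F_{t_{k+1}})U_k\ge\mathcal A_{t_k}(F_{t_k})-Cht_k^{-2}.\tag{15}$$

**Summation.** Put $a_k=\langle\Psi_k,\mathcal A_{t_{k+1}}(F_{t_{k+1}})\Psi_k\rangle$, and choose $j$ with $t_j\le T<t_{j+1}$. The upper bound in (13), together with (6) and (15), gives
$$\mathbb E\bar F_{t_{k+1}}(\xi_k)\ge a_k-\delta-CT^{-2}\ge a_j-\delta-C/T\qquad(k\ge j).\tag{16}$$

Now fix $T,\lambda$ and let $h\to0$. By Lemma 2(2), $\Psi_j\to\Psi(T)$. The symbol $F_{t_{j+1}}(x,T^3t_{j+1}^{-3}u)-F_T$ is $O(h)$ in $C_c^\infty$. Hence
$$a_j=\langle\Psi(T),\mathcal A_T(F_T)\Psi(T)\rangle+o(1).$$
Apply the argument for (14) with $q=\alpha f$ over unit time. It shows that this expectation equals
$$\big\langle\Phi(T),\mathrm{Op}_T\big(F_T(x,v-\alpha g)\big)\Phi(T)\big\rangle+O(T^{-3}),$$
where $v$ is now the momentum variable.

In the variables $(x,v)$, $Q$ is a quadratic polynomial, so (6) applies to the lower bound in (13). The resulting inequality extends from Schwartz functions to the form domain of $\mathrm{Op}_T(Q)$. Taking the better choice of $Q$, we get
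$$a_j\ge\mathbb E\bar F_T(X_T)-\mathcal K/\lambda^2-\delta-CT^{-2}-o(1).\tag{17}$$

Finally,
$$\min(V_t/\lambda^2,1)-\delta\le1-\bar F_t\le\min(V_t/\lambda^2,1)+\mathbf 1_{|x|>R}.$$
Combine this with (16), (17) and $V_{t_k}\le V_{t_{k+1}}$. The total error is $3\delta+C/T+o(1)$. Since $1/T\le c_1$, we have $C/T\le\delta$ for small $c_1$. ∎

## Appendix B. Proof of Theorem 8

**The objective.** For odd $n\ge5$, set
$$h_n=2\sin(\pi/n),\qquad y_{n,j}=n^n\cos(2\pi j/n).$$
We have $n^{n-1}\le|y_{n,j}|\le n^n$, and distinct values with the same $n$ differ by at least $8n^{n-2}$. So all the distinct points $y_{n,j}$, together with $0$, are more than $4$ apart.

Let $w$ be smooth, supported in $[-2,2]$, and equal to $x^2/2$ on $[-1,1]$. Choose $\mu>0$ with $\mu|w''|\le\frac12$, and define
$$f(x)=\tfrac12x^2+\mu\sum_nw(x-y_{n,1}).$$
Part 1 holds. Moreover $f'(y_{n,j})=y_{n,j}$, and $f$ is a quadratic polynomial within distance $1$ of each $y_{n,j}$.

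**An elliptic cycle.** Fix $n$, and write $h=h_n$ and $y_j=y_{n,j}$. Since
$$y_{j+1}-2y_j+y_{j-1}=-h^2f'(y_j),$$
the $y_j$ are the positions of an $n$-periodic orbit of the undamped step. Put
$$M=\begin{pmatrix}1-h^2&h\\-h&1\end{pmatrix},\qquad\Sigma=\begin{pmatrix}1&0\\-h\mu&1\end{pmatrix}.$$
The Jacobian of the step is $M\Sigma$ at $j\equiv\pm1\pmod n$, and $M$ otherwise. Also $M^n=I$. The monodromy matrix is therefore conjugate to $M^{-2}\Sigma M^2\Sigma$, whose trace is
$$2-\mu^2h^4(2-h^2)^2\in(-2,2).$$

**A trapped state.** In $U_k$, replace $f$ by its quadratic Taylor polynomial at $y_{k-1}$. Let $\Gamma_k$ be the resulting evolution of a normalized Gaussian. In the Heisenberg picture, the pair $(x,t_{k+1}^{-3}p)$ follows the corresponding affine classical recursion exactly.

Write the map over the $m$-th period as $z\mapsto P_mz+c_m$. Its coefficients are smooth functions of $1/t_{mn+1}$, including at $0$, and
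$$\det P_m=(t_{mn+1}/t_{(m+1)n+1})^3.$$
The limit of $P_m$ is elliptic. So for large $m$,
$$P_m=\sqrt{\det P_m}\;C_mO_mC_m^{-1},$$
where $O_m$ is a rotation, $C_{m+1}-C_m=O(m^{-2})$, and $C_m$ has an invertible limit. It follows that $\|P_m\cdots P_l\|\lesssim(l/m)^{3/2}$.

The fixed points of the period maps converge to the undamped cycle, with increments $O(m^{-2})$. The distance of the mean from these fixed points is therefore
$$O\Big(\sum_{1\le l\le m}(l/m)^{3/2}l^{-2}\Big)=O(1/m).$$
Thus the position in the state $\Gamma_k$ has mean $y_k+O(1/k)$ and variance $O(k^{-3})$. By Chebyshev's inequality,
$$\|U_{k+1}\Gamma_k-\Gamma_{k+1}\|\le2\|\mathbf 1_{|x-y_k|>1}\Gamma_k\|=O(k^{-3/2}).$$

These errors are summable. As in Cook's method in scattering theory, $(U_k\cdots U_1)^{-1}\Gamma_k$ converges to a unit vector $\Upsilon_n$. For every initial state, $\langle\Gamma_k,\Psi_k\rangle\to\langle\Upsilon_n,\Psi_0\rangle$, and hence
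$$\liminf_k\mathbb P(|\xi_k-y_k|\le1)\ge|\langle\Upsilon_n,\Psi_0\rangle|^2.$$
On this event, $f(\xi_k)\ge\xi_k^2/4\ge1$.

For the Gaussian centered at $c$, the overlap $\langle\Upsilon_n,\Psi_0\rangle$ is real analytic in $c$. It is not identically zero, since the Fourier transform of a Gaussian never vanishes. So it has at most countably many zeros. Taking the union over $n$ proves part 2. ∎
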